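# The Price of Splitting: CAST-ρ Has Worst-Case Fill $n^{2-1/\rho+o(1)}$ on Sparse Graphs, Even with the Best Pivot Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Cholesky factorization replaces the clique created by each pivot with a sparse random update. In the CAST-$\rho$ update of Chaitanya, Musco and Gionis, each sampled edge has size $1/\rho$ relative to that clique. This quantity is the *local risk*, and a single spanning tree cannot bring it below one. We determine what the improvement costs in fill.

Fix an integer $\rho\ge2$. With minimum-degree pivots, CAST-$\rho$ has fill $O(m^{1/\rho}n^{2-2/\rho})$ on every graph with $n$ vertices and $m$ edges. We prove a lower bound of the same order on unweighted regular expanders of degree at least $\exp((\ln n)^{2/3})$. It holds with high probability for every adaptive pivot rule. Using very large weights, we also obtain graphs of maximum degree three that force fill $n^{2-1/\rho-o(1)}$. Thus the worst-case exponent on sparse graphs jumps from $1$ for CAST-1 to $3/2$ for CAST-2.

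A different sampler of the same kind does not help. For every fixed $r<1$, the same expanders force fill $\Omega(m^rn^{2-2r})$ for every unbiased rule of local risk at most $r$ whose sample counts satisfy a Poisson generating-function bound. This class includes spanning-tree sampling and independent sampling.

## 1 Introduction

A Laplacian preconditioner is often built once and applied to many right-hand sides. Its size is paid for during construction and again in every iteration of every solve. For an approximate Cholesky preconditioner, this size is the *fill*, the number of off-diagonal nonzeros in the factor.

Such a factor is computed by eliminating one vertex, the *pivot*, at a time. If the pivot has incident weights $a_1,\dots,a_d$ with sum $a$, exact elimination adds the clique
$$K=\sum_{i<j}\frac{a_ia_j}{a}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$
Randomized methods add an unbiased sparse sample of $K$ instead [5, 7].

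Chaitanya, Musco and Gionis [2] assess a sample by its *local risk*, the largest size of a sampled edge relative to $K$. They prove that an inverse-marginal spanning-tree estimator has risk at least one, and that the weighted random spanning tree attains this value. Their CAST-$\rho$ update lowers the risk to $1/\rho$ by splitting every neighbor into $\rho$ copies, and emits up to $\rho d-1$ edges. They study the resulting fill experimentally. On some inputs CAST-2 and CAST-1 give factors of equal size, while on others CAST-2 takes thirteen times as long to build.

The extra edges might compound from one pivot to the next, but several effects work against this. Parallel edges merge. Weights become uneven, which makes merging more likely. The pivot rule also sees every sample before it chooses the next vertex.

**Question 1.1.** *How much fill does it take to bring the local risk below one, when the pivots may be chosen in the best possible way?*

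We answer this question up to a constant factor for a class of rules that contains CAST-$\rho$. Our contributions are as follows.

1. **A tight bound for every pivot rule.** For fixed $r<1$, every unbiased rule of risk at most $r$ with sub-Poisson sample counts has fill $\Omega(m^rn^{2-2r})$, with high probability, on regular expanders of degree at least $\exp((\ln n)^{2/3})$ (Theorem 3.2). CAST-$\rho$ with minimum-degree pivots attains this order for $r=1/\rho$ (Proposition 3.1). It is therefore worst-case optimal in its class, and no rule in the class with risk bounded below one has nearly linear fill.

2. **Hard instances of maximum degree three.** For every fixed integer $\rho\ge2$, there are connected weighted graphs of maximum degree three on which CAST-$\rho$ has fill $n^{2-1/\rho-o(1)}$ under every pivot rule (Theorem 3.3).

3. **Stability under adaptive pivots.** The lower bound rests on a global invariant. On these expanders, and throughout the phase that we analyze, no pivot rule can make the residual graph lose its expansion or develop heavy edges, except with small probability (Proposition 4.2).

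## 2 Preliminaries and Problem Setting

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $J$ is the all-ones matrix. Three standard matrix tools are collected in Appendix A.

**Elimination and fill.** The *residual graph* starts as the input graph. Each step selects a pivot, stores its star as a column of the factor, deletes the pivot, and adds a random Laplacian $\widehat K$ on its $d$ neighbors. Nothing is added if $d\le1$. Parallel edges are merged by adding their weights, as in [2, Algorithm 2].

The fill is the sum of the pivot degrees. Equivalently, it is the number of vertex pairs that form an edge of the residual graph at some time. A *pivot rule* may use the input, all earlier samples, its own randomness and unlimited computation. It cannot see future samples.

**The CAST-$\rho$ update.** Each neighbor $i$ is replaced by $\rho$ copies of weight $a_i/\rho$. A spanning tree on the $\rho d$ copies is sampled by drawing its Prüfer symbols independently, with probabilities proportional to these weights. This is the weighted random spanning tree of the product clique on the copies. A tree edge between copies of distinct neighbors $i,j$ adds weight $a_ia_j/(\rho(a_i+a_j))$ to the pair $ij$. Other tree edges are discarded.

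**Local rules and their risk.** At each step, a *local rule* specifies a finite list of *atoms*. An atom $\alpha$ consists of a pair of neighbors of the pivot and a weight $\omega_\alpha>0$. The rule draws nonnegative integers $X_\alpha$ with means $p_\alpha$, and adds weight $X_\alpha\omega_\alpha$ to the pair of $\alpha$. The list and the distribution may depend on the whole history.

The rule is *admissible with risk $r$* if the following hold at every step, conditionally on the history and the pivot.

- **(A1) Unbiasedness.** For each pair $ij$, we have $\sum_{\alpha\text{ on }ij}p_\alpha\omega_\alpha=a_ia_j/a$.
- **(A2) Risk.** Every atom on $ij$ satisfies $\omega_\alpha(1/a_i+1/a_j)\le r$.
- **(A3) Sub-Poisson counts.** For all $y_\alpha\ge0$, with $0^0=1$,
$$\mathbb E\prod_\alpha y_\alpha^{X_\alpha}\le\exp\Big(\sum_\alpha p_\alpha(y_\alpha-1)\Big).$$

The effective resistance between $i$ and $j$ in $K$ is $1/a_i+1/a_j$, so (A2) bounds the local risk of [2]. Some condition such as (A3) is needed to give (A2) content. Otherwise any edge could be listed as many small atoms that are always sampled together.

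**Lemma 2.1 (Examples).** *For every integer $\rho\ge1$, both CAST-$\rho$ and the average of $\rho$ independent CAST-1 updates are admissible with risk $1/\rho$. For real $\rho\ge1$, so is the* Poisson rule, *which independently gives each pair $ij$ a $\mathrm{Poisson}(\rho(a_i+a_j)/a)$ number of contributions of weight $a_ia_j/(\rho(a_i+a_j))$.*

*Proof.* See Appendix B.1.

For a neighbor $i$ of the pivot, let $\sigma_i$ be the total sampled weight at $i$. Let $\xi_i$ be the vector whose $j$-th entry, for $j\ne i$, is the sampled weight on $ij$ minus $a_ia_j/a$. Its other entries are zero.

**Lemma 2.2 (One-step estimates).** *An admissible rule with risk $r\le1$ satisfies:*

- (a) $\mathbb E\|\xi_i\|^2\le ra_i^2$.
- (b) $\mathbb E(\widehat K-K)^2\preceq4\operatorname{diag}(a_i^2)$.
- (c) *For any set $\mathcal S$ of atoms of weight at most $x$,*
$$\mathbb E\exp\Big(\sum_{\alpha\in\mathcal S}X_\alpha\omega_\alpha/x\Big)\le\exp\Big(2\sum_{\alpha\in\mathcal S}p_\alpha\omega_\alpha/x\Big).$$
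*In particular, $\mathbb E e^{\sigma_i/a_i}\le e^2$.*

*Proof.* See Appendix B.2.

**Expanders.** In this paper, an *$(n,D)$-expander* is a simple unweighted $D$-regular graph on $n$ vertices whose adjacency matrix $A$ satisfies
$$\|A-(D/n)J\|\le D^{3/4}.$$
For a uniformly random $D$-regular graph with $3\le D\le n/2$, this norm is $O(\sqrt D)$ with probability $1-o(1)$ [3, 10]. So these expanders exist whenever $nD$ is even and $D\le n/2$ is large enough.

## 3 The Fill of CAST-ρ

### 3.1 An upper bound by counting edges

**Proposition 3.1 (Upper bound).** *Let $\rho>1$. Suppose a rule emits at most $\rho d$ edges in conditional expectation at each pivot of degree $d$. Choose each pivot to have minimum degree, or choose it uniformly at random. On every weighted graph with $n$ vertices and $m\ge1$ edges, the expected fill is at most*
$$\frac{\rho}{\rho-1}\,m^{1/\rho}n^{2-2/\rho}.$$
*For CAST-$\rho$ with minimum-degree pivots, the bound holds in every run. For CAST-1 with minimum-degree pivots, the fill is at most $2m\ln n$.*

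*Proof.* See Appendix B.3.

This calculation ignores merging until the residual graph is dense, and it gives the pivot rule no credit for choosing below-average degrees. Our main theorem shows that neither effect saves more than a constant factor in the worst case.

### 3.2 Matching lower bounds

**Theorem 3.2 (Lower bound for every admissible rule).** *For each $r\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $G$ be an $(n,D)$-expander with $n\ge n_0$ and $D\ge\exp((\ln n)^{2/3})$, and let $m=nD/2$. For every admissible rule with risk $r$ and every pivot rule, with probability at least $1-1/n$,*
$$\mathrm{fill}\ \ge\ c\,m^{r}n^{2-2r}.$$

*Proof.* See Section 4 and Appendix B.10.

The Poisson rule emits $\rho(d-1)$ edges on average, so Proposition 3.1 shows that the theorem is tight for every real $r\in(0,1)$. A rule with risk $r$ also has every larger risk. Hence taking $\rho\to\infty$, however slowly, gives fill $n^{2-o(1)}$ on these graphs.

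**Theorem 3.3 (Maximum degree three).** *Fix an integer $\rho\ge2$. For infinitely many $N$ there is a connected $N$-vertex graph of maximum degree three, with two distinct edge weights, such that the following holds. For every pivot rule, CAST-$\rho$ has fill at least $N^{2-1/\rho-o(1)}$ with probability $1-o(1)$.*

*Proof.* See Appendix B.11.

On these graphs Proposition 3.1 gives $O(N^{2-1/\rho})$, so the exponent is exact.

**Scope of the guarantees.** Theorem 3.2 assumes (A2) and (A3). It says nothing about rules that satisfy only a second-moment bound. Theorem 3.3 obtains its weight ratio from a limiting argument, and we do not claim that this ratio is polynomial. Both theorems concern worst-case size, so they are consistent with the good behavior of CAST-2 on several benchmarks in [2].

## 4 Global Theory of the Residual Graph

Fix the setting of Theorem 3.2, and write $V$ for the vertex set and $L$ for the Laplacian. From now on $n$ is large in terms of $r$, and $c,C$ denote positive constants that depend only on $r$. Put
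$$\rho=\frac1r,\qquad s=\big\lceil n(D/n)^{r/2}\big\rceil,\qquad W=D^{1/4},$$
$$\eta=2D^{-1/4},\qquad \varepsilon=3\eta\lceil\log_2n\rceil,\qquad\theta=(\ln n)^{-2}.$$
Then $\max(D,\sqrt n)\le s\le n$ and $s^2\ge m^rn^{2-2r}$. The degree $D$ exceeds every fixed power of $\ln n$, and so does $1/\varepsilon$. We will show that $\Omega(s^2)$ edges have appeared by the time $s$ vertices remain.

**Time and pivots.** Time runs downward. At time $t$ the set $T_t$ of active vertices has size $t$, and step $t$ eliminates $v_t\in T_t$. Let $a(v_t)$ be the total weight of this pivot. Let $\pi_t$ be the probability vector on $T_{t-1}$ proportional to its incident weights, and let $h_t$ be the uniform probability vector on $T_{t-1}$. The matrices $P$ and $H$ have columns $\pi_t$ and $h_t$, one for each step performed. We write $\mathbb E_t$ for expectation given everything that precedes the sampling in step $t$.

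### 4.1 Stability under adaptive pivots

At any time, and for $i\ne j$, let $w_{ij}$ be the weight of the pair $ij$, frozen at the moment when the first of $i,j$ is eliminated. Define
$$\mu_{ij}=\sum_v\frac{w_{iv}w_{jv}}{a(v)},\qquad z_{ij}=w_{ij}-\mu_{ij},\qquad R_i=\sum_vw_{iv}^2 .$$
The first sum runs over the pivots so far that left both $i$ and $j$ active. The second runs over those that left $i$ active. Set $z_{ii}=0$. The row $z_i$ starts as row $i$ of $A$, and each step adds the mean-zero vector $\xi_i$ to it.

Let $\widehat L=L+\sum(\widehat K-K)$, summed over the steps so far. Its off-diagonal entries are $-z_{ij}$, and $\widehat L\mathbf 1=0$. If $L_\tau$ is the residual Laplacian at time $\tau$, then at that time
$$\widehat L=\sum_{t>\tau}\mathbf c_t\mathbf c_t^\top+L_\tau,\qquad \mathbf c_t=\sqrt{a(v_t)}\,(\mathbf e_{v_t}-\pi_t).\tag{1}$$
Indeed, step $t$ changes the residual Laplacian by $-\mathbf c_t\mathbf c_t^\top+\widehat K-K$.

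Since $r<1$, we can fix a constant $\Lambda>1$ with $1+r(\Lambda+2)^2<\Lambda^2$. Call a state *good* if

- **(G1)** $\|\widehat L-L\|\le D^{3/4}$;
- **(G2)** $\|z_i\|^2\le\Lambda^2D$ for all $i$;
- **(G3)** $w_{ij}\le W$ for all pairs $ij$.

**Lemma 4.1 (Structure of good states).** *Suppose the states at times $n,\dots,\tau$ are good, where $\tau\ge s$. Then at time $\tau$:*

- (a) *Every past pivot had total weight in $[D/2,(1+\eta)D]$, and every active vertex has weighted degree in this interval.*
- (b) $\|P-H\|\le\varepsilon$.
- (c) *$R_i\le(1+o(1))(\Lambda+2)^2D$ for all $i$, and $\mu_{ij}\le C$ for all pairs $ij$.*

*Proof.* See Appendix B.4.

Part (c) closes a feedback loop. The sampling noise in row $i$ has accumulated variance at most $rR_i$, while $R_i$ is controlled by that same row. The loop contracts because $r<1$.

**Proposition 4.2 (Stability).** *With probability at least $1-n^{-2}$, all states at times $n,\dots,s$ are good.*

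*Proof.* See Appendix B.5.

### 4.2 A potential that counts future edges

We first describe the idea. When an endpoint of an edge is eliminated, the edge is replaced by about $\rho$ edges, whose new endpoints are distributed according to $\pi_t$. Suppose $\pi_t$ were uniform and nothing merged. An edge $v_tv_u$ would then have about $\varphi(t)\varphi(u)$ descendants at time $s$, where $\varphi(t)$ is $\rho$ times the average of the preceding values of $\varphi$. We lower this function slightly to leave a margin for errors.

Set $\gamma=(1-r)/4$ and $\zeta=\gamma/(8\rho)$. For $t\ge s$, put
$$\kappa_t=\gamma\Big(\frac st+\frac1{\ln n}\Big)\le\frac{1-r}2 .$$
Write $\Phi(t)=\sum_{u=1}^t\varphi(u)$, and define
$$\varphi(t)=1\quad(t\le s),\qquad \varphi(t)=\rho(1-\kappa_t)\frac{\Phi(t-1)}{t-1}\quad(t>s).$$

**Lemma 4.3 (Growth).** *The function $\varphi$ is nondecreasing, $\varphi(n)\le\rho\Phi(n)/n$, and $\Phi(n)\ge cs(n/s)^\rho$.*

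*Proof.* See Appendix B.6.

For $\psi\in\mathbb R_{\ge0}^V$, give the pair $ij$ the *value* $\psi_i\psi_j$. Let $f_t(\psi)$ be the total value of the pairs that first become edges in step $t$. Define
$$g_t(\psi)=\sum_{\{i,j\}}\rho\big(\pi_t(i)+\pi_t(j)\big)\psi_i\psi_j,$$
where the sum runs over pairs of neighbors of $v_t$ that are not adjacent before the step.

Our choice of $\psi$ will depend on the entire run. We therefore need an estimate that holds for all candidates at once.

**Lemma 4.4 (Creation of edges).** *Stop the process at time $s$ or at the first state that is not good. With probability at least $1-n^{-2}$, every $\psi\in\{0,\varphi(1),\dots,\varphi(n)\}^V$ satisfies*
$$\sum_tf_t(\psi)\ge(1-\theta)\sum_tg_t(\psi)-2n\,\varphi(n)^2\ln^3n,$$
*where the sums run over the steps performed.*

*Proof.* See Appendix B.7.

**Discarding exceptional vertices.** Consider a run that is good down to time $s$, and label the survivors $v_1,\dots,v_s$ arbitrarily. Let $\Gamma$ be the graph of all pairs that have been edges by time $s$, and let $\Gamma(i)$ be the neighborhood of $i$ in it. Put
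$$Z_0=\{i:|\Gamma(i)|>\zeta s\}.$$

We define a set $Z\supseteq Z_0$ and a vector $\psi$ together, in order of increasing $t$. Place $v_t$ in $Z$ if $v_t\in Z_0$, or if $t>s$ and
$$\rho\langle\pi_t,\psi\rangle<(1+\kappa_t/2)\varphi(t).$$
Set $\psi_{v_t}=0$ if $v_t\in Z$, and $\psi_{v_t}=\varphi(t)$ otherwise. This is well defined because $\pi_t$ is supported on $T_{t-1}$.

**Lemma 4.5 (Few vertices are discarded).** *If the run is good down to time $s$ and $\Gamma$ has at most $\zeta^2s^2/2$ edges, then $|Z\cap T_t|\le t\kappa_t/(8\rho)$ for all $s\le t\le n$.*

*Proof.* See Appendix B.8.

Let $\Psi(\Gamma)$ be the total value of the edges of $\Gamma$. Let $\ell_t$ be the total value of the edges deleted in step $t$.

**Lemma 4.6 (Creation exceeds deletion).** *If the run is good down to time $s$, then*
$$\sum_{t>s}g_t(\psi)\ge\Big(1+\frac{\gamma}{2\ln n}-\theta\Big)\sum_{t>s}\ell_t-2\rho\varepsilon\,\Psi(\Gamma).$$

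*Proof.* See Appendix B.9.

Together these lemmas show that, unless $\Gamma$ is already large, the input edges pass almost all their value on to the residual graph at time $s$. The initial value is $\Omega(s^2)$, and each surviving edge has value at most one.

## 5 Related Work

**Spanning-tree updates.** The closest work is [2], which introduces CAST-$\rho$ and the local risk, proves the one-pivot guarantees, and observes downstream fill in experiments. Baumann, Kyng and Zöcklein [1] independently give the basic tree sampler. Neither paper proves a lower bound on fill, and we know of no earlier superlinear one for CAST-$\rho$. The covariance argument in Lemma 2.2(b) follows the second-moment proof in [2].

**Randomized approximate elimination.** Kyng and Sachdeva [7] introduced the matrix martingale $\widehat L$ used here and analyzed it for random pivots. Their algorithm, like AC($k$) of Gao, Kyng and Spielman [5], splits edges once and never increases the number of multi-edges afterwards. A neighbor attached by a single multi-edge is not split again, so these algorithms do not enforce (A2) with $r<1$. Theorem 3.2 shows that this difference between AC2 and CAST-2 has a polynomial effect on worst-case size.

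**Fill in exact elimination.** Lipton, Rose and Tarjan [8] showed that almost all graphs of sufficiently large constant average degree have quadratic exact fill in every order. Exact fill is determined by the graph and the order. Here it also depends on random weights, which must be controlled throughout the run. Our exponent approaches theirs as $r\to0$.

**Perturbation of Cholesky factors.** The logarithmic bound for triangular truncation goes back to Kwapień and Pełczyński [6]. Lemma 4.1(b) is an instance of its known use in Cholesky perturbation theory [4]. We include a short proof.

**Conclusion.** Among admissible rules, risk one allows fill $O(m\log n)$. Every fixed risk $r<1$ costs $\Theta(m^rn^{2-2r})$ on the expanders above, even with the best sampler and pivot rule. We leave open whether unweighted bounded-degree graphs attain the same exponent, and whether a small local second moment alone forces polynomial growth.

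## A Background on Matrix Inequalities

**Fact A.1 (Triangular truncation).** *The strictly upper or lower triangular part of a $k\times k$ matrix $Y$ has norm at most $\lceil\log_2k\rceil\,\|Y\|$.*

*Proof.* Halve the index set recursively. Each level contributes a direct sum of submatrices of $Y$, which has norm at most $\|Y\|$. ∎

**Fact A.2 (A Schur multiplier).** *For positive numbers $x_i,y_j$, multiplying each entry $(i,j)$ of a matrix by $\min(x_i/y_j,\,y_j/x_i)$ does not increase its norm.*

*Proof.* The function $e^{-|u|}$ is the characteristic function of the Cauchy distribution. Taking $u=\ln x_i-\ln y_j$ writes the new matrix as an average of copies of the old one, each multiplied on both sides by diagonal unitaries. ∎

**Fact A.3 (Freedman's inequality with rare jumps).** *Consider at most $n$ symmetric martingale differences $Y_t$ of dimension at most $n$. Suppose that $\|\sum_t\mathbb E_tY_t^2\|\le\nu$ almost surely, and that $\mathbb P_t(\|Y_t\|>b)\le n^{-10}$ for each $t$. For large $n$, with probability at least $1-n^{-5}$,*
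$$\Big\|\sum_tY_t\Big\|\le C\big(\sqrt{\nu\ln n}+b\ln n\big).$$

*Proof.* Tropp's inequality [11] states that if the differences have norm at most $b'$ and predictable variation of norm at most $\nu$, then
$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\nu+2b'x/3}\Big).$$
Let $Y_t'=Y_t\mathbf 1_{\{\|Y_t\|\le b\}}$. Outside an event of probability $n^{-9}$, we have $Y'_t=Y_t$ for all $t$. Since $\mathbb E_t\|Y_t\|^2\le\operatorname{tr}\mathbb E_tY_t^2\le n\nu$, Cauchy–Schwarz gives $\|\mathbb E_tY_t'\|\le n^{-5}\sqrt{n\nu}$. The differences $Y_t'-\mathbb E_tY_t'$ have norm at most $2b$ and conditional second moment at most $\mathbb E_tY_t^2$. Apply Tropp's inequality to them. ∎

## B Proofs

### B.1 Proof of Lemma 2.1

For CAST-$\rho$, the atoms are the edges between copies of distinct neighbors. There are $\rho^2$ atoms on $ij$. Each has weight $a_ia_j/(\rho(a_i+a_j))$ and inclusion probability $(a_i+a_j)/(\rho a)$ [2, Lemma 4.1]. This gives (A1) and (A2).

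The edges of a weighted random spanning tree form a determinantal process with a symmetric kernel $0\preceq\mathsf K\preceq I$ [9]. The same then holds for any subset of the edges. Consequently
$$\mathbb E\prod_\alpha y_\alpha^{X_\alpha}=\det\big(I+\mathsf K^{1/2}(\operatorname{diag}(y)-I)\mathsf K^{1/2}\big).$$
For $y\ge0$, the matrix inside the determinant is positive semidefinite. Applying $1+x\le e^x$ to its eigenvalues bounds the determinant by $\exp(\operatorname{tr}\mathsf K(\operatorname{diag}(y)-I))$. This is (A3).

Condition (A3) is preserved under independent superposition, and holds with equality for independent Poisson variables. For the other two rules, (A1) and (A2) are immediate. ∎

### B.2 Proof of Lemma 2.2

Substitute $y_\alpha=e^{\lambda u_\alpha}$ in (A3), take logarithms, and compare second-order terms at $\lambda=0$. For every real vector $u$, this gives
$$\operatorname{Var}\Big(\sum_\alpha u_\alpha X_\alpha\Big)\le\sum_\alpha p_\alpha u_\alpha^2.\tag{2}$$
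By (A2), every atom at $i$ has weight at most $ra_i$. By (A1), $\sum_{\alpha\ni i}p_\alpha\omega_\alpha\le a_i$. Hence $\sum_{\alpha\ni i}p_\alpha\omega_\alpha^2\le ra_i^2$. Applying (2) to each entry of $\xi_i$ proves (a).

For (b), fix a vector $x$ and apply (2) to each coordinate of $(\widehat K-K)x$:
$$\mathbb E\|(\widehat K-K)x\|^2\le2\sum_{i<j}\ \sum_{\alpha\text{ on }ij}p_\alpha\omega_\alpha^2(x_i-x_j)^2\le4\sum_ia_i^2x_i^2 .$$

Part (c) follows from (A3) and the inequality $e^u-1\le2u$ on $[0,1]$. ∎

### B.3 Proof of Proposition 3.1

Let $m_t$ be the number of edges when $t$ vertices remain, and let $d_t$ be the next pivot degree. Then $\mathbb Ed_t\le2\mathbb Em_t/t$ and $\mathbb Em_{t-1}\le\mathbb Em_t+(\rho-1)\mathbb Ed_t$. Therefore
$$\mathbb Em_t\le m\prod_{u=t+1}^n\Big(1+\frac{2(\rho-1)}u\Big)\le m(n/t)^{2\rho-2}.$$
Define $x\ge1$ by $x^{2\rho}=mn^{2\rho-2}$. The last $\lceil x\rceil$ pivots contribute at most $\binom{\lceil x\rceil}2\le x^2$ to the fill. The others contribute in expectation at most
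$$2x^{2\rho}\int_x^\infty t^{1-2\rho}\,dt=\frac{x^2}{\rho-1}.$$
Since $x^2=m^{1/\rho}n^{2-2/\rho}$, the bound follows.

For CAST-$\rho$ with minimum-degree pivots, each inequality holds without expectations. For $\rho=1$ we have $m_t\le m$, so the fill is at most $\sum_{t=2}^n2m/t\le2m\ln n$. ∎

### B.4 Proof of Lemma 4.1

By induction, (a) holds at earlier times, so the columns in (1) are well defined. Put $L_*=D(I-J/n)$. Expansion and (G1) give $\|\widehat L-L_*\|\le\eta D$. Both matrices annihilate $\mathbf 1$, so
$$(1-\eta)L_*\preceq\widehat L\preceq(1+\eta)L_*.\tag{3}$$

**Parts (a) and (b).** By (3), $\widehat L$ has rank $n-1$. Then (1) shows that the residual graph is connected. For this argument only, finish the factorization by exact elimination in an arbitrary order $v_\tau,\dots,v_1$. This gives $\widehat L=\mathcal C\mathcal C^\top$, where $\mathcal C$ has columns $\mathbf c_n,\dots,\mathbf c_2$ of the form in (1).

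The vectors
$$\mathbf u_t=\sqrt{(t-1)/t}\,(\mathbf e_{v_t}-h_t),\qquad t=n,\dots,2,$$
form an orthonormal basis of $\mathbf 1^\perp$. Collect them in a matrix $U$, and write $\mathcal C=\sqrt D\,UB$.

If $t'>t$, then $\mathbf u_{t'}$ is constant on the support of $\mathbf c_t$, and so is orthogonal to it. Hence $B$ is triangular. Direct computation gives
$$B_{tt}=\sqrt{\frac{t\,a(v_t)}{(t-1)D}}.$$
By (3), $\|BB^\top-I\|\le\eta$. The diagonal entries of $B$ are its eigenvalues, so $B_{tt}^2\in[1-\eta,1+\eta]$. This proves (a), because $\tau\ge\sqrt n$ and any active vertex can serve as $v_\tau$.

Let $B^\circ$ be the off-diagonal part of $B$. The matrix
$$B^\top-B^{-1}=B^{-1}(BB^\top-I)$$
has norm at most $2\eta$. Since $B^{-1}$ is triangular on the same side as $B$, one strict triangular part of this matrix is $(B^\circ)^\top$. Fact A.1 gives $\|B^\circ\|\le2\eta\lceil\log_2n\rceil$.

Column $t$ of the identity $\mathcal C=\sqrt D\,UB$ now reads
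$$h_t-\pi_t=\sqrt{D/a(v_t)}\;UB^\circ\mathbf e_t .$$
For $t>\tau$ the scalar is at most $\sqrt2$, which proves (b).

**Part (c).** Let $i$ be active, and let $F=V\setminus T_\tau$, which we may assume is nonempty. The columns $\mathbf c_t$ with $t>\tau$, restricted to $F$, form an invertible triangular matrix. Since $L_\tau$ is supported on $T_\tau$, equation (1) gives
$$\sum_{t>\tau}\frac{w_{iv_t}^2}{a(v_t)}=\sum_{t>\tau}\mathbf c_t(i)^2=\widehat L_{iF}\,(\widehat L_{FF})^{-1}\,\widehat L_{Fi}.$$
The inverse of $(I-J/n)_{FF}$ is $I+J/\tau$. Using (3) and (a), we obtain
$$R_i\le\frac{1+\eta}{1-\eta}\bigg(\|z_i|_F\|^2+\frac1\tau\Big(\sum_{j\in F}z_{ij}\Big)^2\bigg).$$
Row $i$ of $\widehat L$ sums to zero, and $0\le\widehat L_{ii}\le2D$. Hence
$$\Big|\sum_{j\in F}z_{ij}\Big|\le2D+\sqrt\tau\,\|z_i|_{T_\tau}\|.$$
Together with $\tau\ge D$ and (G2), this yields
$$R_i\le\frac{1+\eta}{1-\eta}\Big(\|z_i\|+\frac{2D}{\sqrt\tau}\Big)^2\le\frac{1+\eta}{1-\eta}(\Lambda+2)^2D.$$
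For an eliminated vertex, apply this bound at the last time it was active. Finally, Cauchy–Schwarz gives $\mu_{ij}\le2\sqrt{R_iR_j}/D\le C$. ∎

### B.5 Proof of Proposition 4.2

The initial state is good. Stop at time $s$ or at the first state that is not good, and treat all later increments as zero. It suffices to show that the final state is good with probability at least $1-n^{-2}$.

Every step performed starts from a good state. Such a step adds at most $W^2$ to $R_i$ and at most $2W^2/D$ to $\mu_{ij}$. By Lemma 4.1, the final state therefore always satisfies
$$R_i\le\big((\Lambda+2)^2+o(1)\big)D,\qquad\mu_{ij}\le C.\tag{4}$$

**Condition (G1).** Take $Y_t=\widehat K-K$. Lemma 2.2(b) and (4) give
$$\sum_t\mathbb E_tY_t^2\preceq4\operatorname{diag}(R_i)\preceq CD\cdot I.$$
Also $\|Y_t\|\le2\max_i(\sigma_i+a_i)$. By Lemma 2.2(c), this exceeds $CW\ln n$ with conditional probability at most $n^{-10}$. Fact A.3 gives, with probability at least $1-n^{-5}$,
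$$\|\widehat L-L\|\le C\big(\sqrt{D\ln n}+W\ln^2n\big)\le D^{3/4}.$$

**Condition (G2).** Fix $i$. A step at which $i$ is a neighbor of the pivot changes $\|z_i\|^2$ by $Y_t+\mathbb E_t\|\xi_i\|^2$, where
$$Y_t=2\langle z_i,\xi_i\rangle+\|\xi_i\|^2-\mathbb E_t\|\xi_i\|^2 .$$
Other steps leave it unchanged. Before the step, $|z_{ij}|\le\max(w_{ij},\mu_{ij})\le W$. Moreover $\|\xi_i\|_1\le\sigma_i+a_i$ and $a_i\le W$. Thus
$$|Y_t|\le CWa_i(1+\sigma_i/a_i)^2.$$
Lemma 2.2(c) gives $\mathbb E_tY_t^2\le CW^2a_i^2$ and $\mathbb P_t(|Y_t|>CW^2\ln^2n)\le n^{-10}$. By (4), the predictable variation is at most $CW^2D$.

Fact A.3 now bounds $|\sum_tY_t|$ by $C(D^{3/4}\sqrt{\ln n}+D^{1/2}\ln^3n)=o(D)$. With Lemma 2.2(a), we obtain
$$\|z_i\|^2\le D+rR_i+o(D)\le\big(1+r(\Lambda+2)^2+o(1)\big)D\le\Lambda^2D .$$
This holds for all $i$ with probability at least $1-n^{-4}$.

**Condition (G3).** We show that heavy edges reproduce too slowly to reach weight $W$. Let
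$$x_k=D^{1/8}(\ln n)^{2k},\qquad k_*=\lceil50\ln n/\ln D\rceil.$$
The hypothesis on $D$ gives $k_*=O((\ln n)^{1/3})$, and hence $x_{k_*}\le W$. Let $Q_k$ be the number of pairs with $w_{ij}>x_k$ in the final state.

Fix a pair $ij$ and a level $k\le k_*$. Let $S$ be the accumulated weight on $ij$ from sampled atoms of weight at most $x_k$. By Lemma 2.2(c), the process $\exp((S-2\mu_{ij})/x_k)$ is a supermartingale starting at one. By (4), the final value of $S$ exceeds $2C+10x_k\ln n$ with probability at most $n^{-10}$.

Take a union bound over pairs and levels. Outside an event of probability $n^{-7}$, every pair counted by $Q_{k+1}$ has received an atom of weight greater than $x_k$.

Now consider a step with pivot $v$, and let $\mathcal N$ be its set of neighbors with $a_i>x_k$. By (A2), every atom of weight greater than $x_k$ has both endpoints in $\mathcal N$. For $i\in\mathcal N$ we have $z_{vi}=a_i-\mu_{vi}\ge a_i/2$. So (G2) gives $\sum_{i\in\mathcal N}a_i^2\le4\Lambda^2D$. By (A1) and Cauchy–Schwarz, the expected number of such atoms sampled in this step is at most
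$$\frac{\big(\sum_{i\in\mathcal N}a_i\big)^2}{2a(v)\,x_k}\le\frac{4\Lambda^2|\mathcal N|}{x_k}\le D^{-1/10}|\mathcal N|.$$
Each edge is deleted at most once, so the sizes $|\mathcal N|$ sum to at most $Q_k$ over the run. It follows that
$$\mathbb EQ_{k+1}\le D^{-1/10}\,\mathbb EQ_k+n^{-5}.$$
Since $Q_0\le n^2$ and $D^{-k_*/10}\le n^{-5}$, we get $\mathbb EQ_{k_*}\le2n^{-3}$. Thus (G3) fails with probability at most $2n^{-3}$.

The three failure probabilities sum to less than $n^{-2}$. ∎

### B.6 Proof of Lemma 4.3

We have $\rho(1-\kappa_t)\ge1$, so the running mean $\Phi(t)/t$ is nondecreasing. Since $\kappa_t$ decreases, $\varphi$ is nondecreasing as well. The bound on $\varphi(n)$ follows from the definition and the monotonicity of the running mean.

Finally, $\Phi(s)=s$ and
$$\ln\frac{\Phi(n)}s=\sum_{t=s+1}^n\ln\Big(1+\frac{\rho(1-\kappa_t)}{t-1}\Big)\ge\rho\ln\frac ns-C.$$
Here we used $\ln(1+x)\ge x-x^2/2$ and $\sum_{t=s+1}^n\kappa_t/(t-1)\le C$. ∎

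### B.7 Proof of Lemma 4.4

Fix $\psi$ and a step that starts from a good state. For neighbors $i,j$ of the pivot, put $q_{ij}=\rho(\pi_t(i)+\pi_t(j))$. Condition (G3) and Lemma 4.1(a) give
$$q_{ij}\le4\rho W/D\le\theta.\tag{5}$$
Conditions (A1) and (A2) imply $\sum_{\alpha\text{ on }ij}p_\alpha\ge q_{ij}$.

Let $I_{ij}$ indicate that some atom on $ij$ is sampled. For any set $\mathcal S$ of pairs, apply (A3) with $y_\alpha=0$ on their atoms and $y_\alpha=1$ elsewhere:
$$\mathbb E_t\prod_{ij\in\mathcal S}(1-I_{ij})\le\prod_{ij\in\mathcal S}e^{-q_{ij}}.\tag{6}$$
Put $b_{ij}=\theta\psi_i\psi_j/\varphi(n)^2\in[0,\theta]$, and write
$$e^{-b_{ij}I_{ij}}=e^{-b_{ij}}+(1-e^{-b_{ij}})(1-I_{ij}).$$
Multiply over the nonadjacent pairs of neighbors and expand. All coefficients are nonnegative, so (6) gives
$$\mathbb E_t\,e^{-\theta f_t(\psi)/\varphi(n)^2}\le\prod\Big(1-(1-e^{-b_{ij}})(1-e^{-q_{ij}})\Big)\le e^{-(1-\theta)\theta g_t(\psi)/\varphi(n)^2}.$$
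The last step uses $1-e^{-x}\ge(1-\theta/2)x$ on $[0,\theta]$.

Therefore
$$\exp\Big(\frac{\theta}{\varphi(n)^2}\sum_t\big((1-\theta)g_t(\psi)-f_t(\psi)\big)\Big)$$
is a supermartingale starting at one. By Markov's inequality, the claimed bound fails for this $\psi$ with probability at most $e^{-2n\ln n}$. There are at most $(n+1)^n$ choices of $\psi$, and a union bound finishes the proof. ∎

### B.8 Proof of Lemma 4.5

The bound on the number of edges gives $|Z_0|\le\zeta s$. The claim to be proved is
$$|Z\cap T_t|\le\frac{t\kappa_t}{8\rho}=\zeta s+\frac{\zeta t}{\ln n}.$$
It holds for $t=s$. Assume it for all smaller indices, and let $s<u\le t$. Since $u\kappa_u$ increases with $u$,
$$|Z\cap T_{u-1}|\le\frac{u\kappa_u}{8\rho}\le\frac{(u-1)\kappa_u}{4\rho}.$$
The definition and monotonicity of $\varphi$ then give
$$\rho\langle h_u,\psi\rangle\ge\Big(\frac1{1-\kappa_u}-\frac{\kappa_u}4\Big)\varphi(u)\ge\Big(1+\frac{3\kappa_u}4\Big)\varphi(u).$$
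Thus $v_u\in Z\setminus Z_0$ forces
$$\frac{|\langle\pi_u-h_u,\psi\rangle|}{\varphi(u)}\ge\frac{\kappa_u}{4\rho}\ge\frac\gamma{4\rho\ln n}.\tag{7}$$

Form $\widetilde P$ by multiplying the entry of $P-H$ in row $v_k$ and column $u$ by $\varphi(k)/\varphi(u)$. A nonzero entry has $k<u$, so its multiplier is at most one. Fact A.2 and Lemma 4.1(b) give $\|\widetilde P\|\le\varepsilon$.

For $s<u\le t$, the left side of (7) is the absolute value of entry $u$ of $\widetilde P^\top\mathbf 1_{T_t\setminus Z}$. This vector has squared norm at most $\varepsilon^2t$. Hence the number of indices $u\le t$ satisfying (7) is at most
$$\varepsilon^2t\,(4\rho\ln n/\gamma)^2\le\zeta t/\ln n.$$
Adding $|Z_0|$ completes the induction. ∎

### B.9 Proof of Lemma 4.6

If $v_t\in Z$, then $\ell_t=0$, and we use only $g_t(\psi)\ge0$.

Suppose $v=v_t\notin Z$, and let $\mathcal N_t$ be its set of active neighbors. Then $\psi_v=\varphi(t)\ge\psi_j$ for all $j\in T_{t-1}$, and $\ell_t=\psi_v\sum_{i\in\mathcal N_t}\psi_i$. Every current edge belongs to $\Gamma$. Writing $g_t$ as a sum over ordered pairs therefore gives
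$$g_t(\psi)\ge\sum_{i\in\mathcal N_t}\psi_i\Big(\rho\langle\pi_t,\psi\rangle-\rho\pi_t(i)\psi_i-\rho\sum_{j\in\Gamma(i)}\pi_t(j)\sqrt{\psi_j\psi_v}\Big).$$
The first term in parentheses is at least $(1+\kappa_t/2)\psi_v$, by the definition of $Z$. The quantity $\rho\pi_t(i)\psi_i$ is at most $\theta\psi_v$, by (5).

The last sum accounts for merging. Split it using $\pi_t=h_t+(\pi_t-h_t)$. Only vertices $i\notin Z$ matter, and for these
$$\rho\sum_{j\in\Gamma(i)}h_t(j)\sqrt{\psi_j\psi_v}\le\frac{\rho\zeta s}{t-1}\,\psi_v\le\frac{\gamma s}{4t}\,\psi_v .$$
Note that $\kappa_t/2-\gamma s/(4t)\ge\gamma/(2\ln n)$. So the terms treated so far contribute at least $(1+\gamma/(2\ln n)-\theta)\ell_t$.

For the part involving $\pi_t-h_t$, fix $i$ and sum over the steps. The result is $\rho\psi_i\,x^\top(P-H)y$, where
$$x_j=\sqrt{\psi_j}\,\mathbf 1_{\{j\in\Gamma(i)\}},\qquad y_t=\sqrt{\psi_{v_t}}\,\mathbf 1_{\{i\in\mathcal N_t\}}.$$
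Both vectors have squared norm at most $\sum_{j\in\Gamma(i)}\psi_j$. By Lemma 4.1(b), the total of these terms over $i$ is at most
$$\rho\varepsilon\sum_i\psi_i\sum_{j\in\Gamma(i)}\psi_j=2\rho\varepsilon\,\Psi(\Gamma).\qquad∎$$

### B.10 Proof of Theorem 3.2

The conclusions of Proposition 4.2 and Lemma 4.4 hold together with probability at least $1-1/n$. Fix a run in which both hold. The fill is at least the number of edges of $\Gamma$. If that number exceeds $\zeta^2s^2/2$, we are done. Otherwise Lemma 4.5 applies.

Write $\Phi=\Phi(n)$. Lemma 4.5 gives $|Z|\le n/(16\rho)$. Combining this with Lemma 4.3,
$$\sum_i\psi_i\ge\Phi-\varphi(n)|Z|\ge\tfrac{15}{16}\Phi,\qquad\|\psi\|^2\le\varphi(n)\Phi\le\rho\Phi^2/n.$$
By expansion, the total value $\Psi_n$ of the input edges satisfies
$$\Psi_n=\tfrac12\psi^\top A\psi\ge\frac D{2n}\Big(\sum_i\psi_i\Big)^2-\frac{D^{3/4}}2\|\psi\|^2\ge\frac{D\Phi^2}{3n}.$$
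The error term in Lemma 4.4 is at most $2\rho^2\Phi^2\ln^3n/n=o(D\Phi^2/n)$.

Let $\Psi_s$ be the total value of the residual edges at time $s$, and let $\ell=\sum_{t>s}\ell_t$. Classify the edges of $\Gamma$ first by whether they were deleted, and then by when they appeared:
$$\ell+\Psi_s=\Psi(\Gamma)=\Psi_n+\sum_{t>s}f_t(\psi).$$
Lemmas 4.4 and 4.6 yield
$$\ell+\Psi_s\ge\Psi_n+(1-\theta)\Big(1+\frac\gamma{2\ln n}-\theta\Big)\ell-2\rho\varepsilon(\ell+\Psi_s)-o(D\Phi^2/n).$$
Both $\theta$ and $\varepsilon$ are $o(1/\ln n)$, so the total coefficient of $\ell$ on the right is at least one. Cancelling $\ell$ leaves $\Psi_s\ge D\Phi^2/(4n)$.

On $T_s$ we have $\psi\le1$, so the residual graph has at least $\Psi_s$ edges. Lemma 4.3 and the bound $s\le2n(D/n)^{r/2}$ give
$$\Psi_s\ge c\,\frac Dn\,s^2\Big(\frac ns\Big)^{2\rho}\ge c\,2^{-2\rho}s^2 .$$
In both cases the fill is at least a constant times $s^2\ge m^rn^{2-2r}$. ∎

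### B.11 Proof of Theorem 3.3

Take an $(n,D)$-expander $G$ with $n$ even and $D=\lceil\exp((\ln n)^{2/3})\rceil$. We use the standard degree reduction. Replace each vertex by a path on $D$ vertices, called its *cloud*, whose edges have weight $M$. Attach the $D$ original unit edges to distinct vertices of the path. The new graph is connected, has maximum degree three, and has $N=nD=n^{1+o(1)}$ vertices.

We fix $n$ and let $M\to\infty$. A *history* is a list of pivots and sampled trees on copies. There are finitely many histories. Along each one, the support is independent of $M$ and the weights are rational functions of $M$. Call an edge *heavy* if its weight has order $M$, and *light* if its weight has a finite positive limit.

Outside histories whose probability tends to zero, the following invariant is maintained. Every edge is heavy or light. Heavy edges lie inside clouds and connect the active vertices of each cloud. The *quotient graph* has the nonempty clouds as vertices, and its weights are the limiting total weights between distinct clouds. Initially it is $G$. We check the two kinds of step.

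**The pivot is not the last vertex of its cloud.** Then it has a heavy edge. If this is its only edge, deleting the pivot preserves both the invariant and the quotient.

Otherwise, with probability tending to one, every Prüfer symbol is a copy of a neighbor joined to the pivot by a heavy edge. Call these copies heavy. Every other copy is then a leaf attached to a heavy copy, and the heavy copies span a subtree. After contraction, this subtree connects the heavy neighbors by heavy edges.

A light edge from the pivot to $i$, of limiting weight $a_i$, is replaced by $\rho$ contributions of limiting weight $a_i/\rho$. Each of them joins $i$ to a vertex in the pivot's cloud. So the invariant holds and the quotient is unchanged.

**The pivot is the last vertex of its cloud.** All its edges are light and lead to other clouds. All new contributions are light, so the invariant holds. The law of the update converges to the CAST-$\rho$ law for the limiting weights $a_i$.

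For a neighboring cloud $I$, put $A_I=\sum_{i\in I}a_i$. Regard the edges between copies in distinct clouds as atoms on the quotient. The expected weight added between $I$ and $I'$ is $A_IA_{I'}/a$, which is (A1). An atom with endpoints $i\in I$ and $j\in I'$ has weight
$$\frac1{\rho\,(1/a_i+1/a_j)}\le\frac1{\rho\,(1/A_I+1/A_{I'})},$$
which is (A2) with $r=1/\rho$. Condition (A3) follows from Lemma 2.1 by restricting to these atoms.

The quotient therefore undergoes an admissible elimination step. The degree of the actual pivot is at least the degree of its cloud in the quotient.

**Passing to the limit.** In the limiting process, the quotient is an adaptive admissible elimination of $G$ with risk $1/\rho$. The steps inside clouds only supply additional history, which our definitions allow. By Theorem 3.2, the fill is at least $cn^{2-1/\rho}$ with probability at least $1-1/n$.

For each deterministic map from histories to pivots, the law of the history converges in total variation to its limiting law. There are finitely many such maps. Hence a single finite $M$ makes the distance at most $1/n$ for all of them. For this $M$, every randomized pivot rule is a mixture of such maps. Thus every pivot rule gives fill at least $cn^{2-1/\rho}=N^{2-1/\rho-o(1)}$, with probability at least $1-2/n$. ∎
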